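# The Optimal Rate for Inverse-Strongly Monotone Variational Inequalities on Bounded Sets in Arbitrary Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast a variational inequality for an inverse-strongly monotone operator on a bounded convex set can be solved when nothing is assumed about the Banach space. An explicit midpoint iteration reaches gap $O(1/\log N)$ with $N$ evaluations of the operator and $N$ linear minimizations. No deterministic or randomized method has a better order uniformly over all spaces. If the square in the definition of inverse-strong monotonicity is replaced by any power $p>2$, then no negative power of any iterated logarithm of $N$ is a uniform rate. Both lower bounds hold on simplices whose dimension grows with $N$.

**Keywords:** Inverse-strongly monotone operator, Variational inequality, Oracle complexity.

**2020 Mathematics subject classification:** 47H05, 47J20, 47J25, 90C60.

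## 1. Introduction

Throughout, $E$ is a real Banach space, $E^*$ is its dual, and $C\subset E$ is a nonempty convex set of diameter at most $D\in(0,\infty)$. For $\alpha>0$ and $p\ge2$ we consider operators $A:C\to E^*$ such that

$$\langle x-y,Ax-Ay\rangle\ge\alpha\|Ax-Ay\|^p\qquad(x,y\in C).\tag{1.1}$$

When $p=2$, the operator is called *$\alpha$-inverse-strongly monotone*, or cocoercive.

Let $\varphi:C\to\mathbb R$ be convex and bounded below. The mixed variational inequality asks for $x\in C$ with

$$\langle z-x,Ax\rangle+\varphi(z)-\varphi(x)\ge0\qquad(z\in C).\tag{1.2}$$

For $\varphi=0$ this is $VI(C,A)$. We measure the error by

$$\operatorname{Gap}(x)=\sup_{z\in C}\{\langle x-z,Ax\rangle+\varphi(x)-\varphi(z)\}.$$

In 2008 Iiduka and Takahashi [10] studied the scheme

$$x_{n+1}=\Pi_CJ^{-1}(Jx_n-\lambda_nAx_n),\tag{1.3}$$

where $J$ is the duality mapping and $\Pi_C$ is the generalized projection. In 2017 Alimohammady, Ramazannejad, Bagheri and Shahkoohi [1] combined this step with resolvents of equilibrium problems and of two finite families of maximal monotone operators. These works concern weak convergence. They assume that $E$ is 2-uniformly convex, that $J$ is weakly sequentially continuous, and that $\|Ax\|\le\|Ax-Av\|$ for solutions $v$.

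Known rates also use additional structure. Nemirovski's method [15] needs a strongly convex distance-generating function. The method of Juditsky and Nemirovski [12] needs a suitable representation of the operator. If $A$ is a gradient and $p=2$, the Frank–Wolfe method [4] gives gap $O(1/N)$ in every norm [11]. In 2026 Hough [9] obtained this order for cocoercive operators on strongly convex sets, and Harks [7] studied the method on polytopes. Polynomial lower bounds in non-Euclidean geometries appear in [6, 14].

This leaves a basic question behind (1.3): what does inverse-strong monotonicity give by itself? We prove the following.

- For $p=2$, gap $16D^2/(\alpha(7+\log_2N))$ is attainable with $N$ evaluations in every Banach space (Theorem 3.1).
- For $p=2$, no method guarantees gap below $D^2/(512\alpha\log(N+2))$ in all spaces (Theorem 3.3).
- For every $p>2$, a uniform guarantee of gap $\varepsilon$ requires at least a tower of exponentials of height proportional to $\log\log(1/\varepsilon)$, as $\varepsilon\to0$ (Theorem 3.4).

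Thus the number of evaluations needed for $p=2$ is $\exp(\Theta(D^2/\alpha\varepsilon))$, and $2$ is the only exponent $p\geq2$ that admits an elementary bound. Unlike [1, 10], we assume that $C$ is bounded, and we do not claim weak convergence of the whole sequence.

Several tools are borrowed. Revealing one piece of hidden information per evaluation is a standard lower-bound technique [2, 6, 16]. The skew operator in Lemma 2.3 is a finite version of Gossez's operator [5]. The passage from the levels of a binary tree to its leaves follows the idea of the Erdős–Hajnal stepping-up lemma [3], and heavy paths are used for a similar reduction in private learning [13]. The work here lies in making such constructions monotone.

## 2. Preliminaries

A *method with $N$ evaluations* knows $C$ and the constants in (1.1). It chooses $x_1,\dots,x_N\in C$ successively, receives the whole functional $Ax_j$ after each choice, and returns $x_{N+1}\in C$. It may use randomness and unlimited computation.

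**Lemma 2.1.** [8] *If $Z\subset\mathbb R^n$ is nonempty, compact and convex, and $F:Z\to\mathbb R^n$ is continuous, then some $w\in Z$ satisfies $\langle z-w,Fw\rangle\ge0$ for all $z\in Z$.*

For $v\in C$ and $a\in E^*$ put

$$\Gamma(v,a)=\langle v,a\rangle+\varphi(v)-\inf_{z\in C}\{\langle z,a\rangle+\varphi(z)\}.$$

Then $\operatorname{Gap}(x)=\Gamma(x,Ax)$. The next lemma is immediate from the definition.

**Lemma 2.2.** *The function $\Gamma$ is nonnegative, convex in $v$ and $D$-Lipschitz in $a$. Moreover,*

$$\Gamma(v,a')-\Gamma(v',a')=\Gamma(v,a)-\Gamma(v',a)-\langle v-v',a-a'\rangle.$$

Let $\Delta_n$ be the probability simplex in $\mathbb R^n$. For $w\in\mathbb R^n$ and $0\le i\le n$ write

$$w(S)=\sum_{t\in S}w_t,\qquad G_i(w)=\sum_{t>i}w_t,\qquad \|w\|_G=\max_i|G_i(w)|.$$

Both lower bounds rest on the following reduction.

**Lemma 2.3.** *Let $n\ge N+2$ and $K>0$. Suppose that $B:\Delta_n\to\mathbb R^n$ is continuous and that, for all $w,w'\in\Delta_n$ and all $t$,*

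$$\langle w-w',Bw-Bw'\rangle\ge\|w-w'\|_G^p,\qquad |(Bw)_t|\le K\,G_{t-1}(w).\tag{2.1}$$

*Let $d=(16n^2)^{n-1}$, $C=\Delta_d\subset\ell_1^d$ and $\varphi=0$. For every method with $N$ evaluations there is $A:\ell_1^d\to\ell_\infty^d$, satisfying (1.1) on the whole space with $\alpha=1$, such that*

$$\operatorname{Gap}(x_{N+1})\ge\tfrac18(4K)^{-1/(p-1)}$$

*with probability at least $1/2$.*

*Proof.* Put

$$(Fw)_t=\frac{(Bw)_t}{4K}-\frac{G_{t-1}(w)+G_t(w)}2.$$

For every $h\in\mathbb R^n$ we have $\sum_th_t(G_{t-1}(h)+G_t(h))=G_0(h)^2$. Hence

$$\langle w-w',Fw-Fw'\rangle\ge\frac{\|w-w'\|_G^p}{4K},\qquad\langle w,Fw\rangle\ge-\frac34.\tag{2.2}$$

Also $(Fw)_t\le0$, with equality if $G_{t-1}(w)=0$.

Index the coordinates of $\ell_1^d$ by the words of length $n-1$ in $q=16n^2$ letters, and fix a word $\pi$. For $t<n$ let $I_t$ consist of the words that agree with $\pi$ in the first $t$ letters. Let $I_n=\emptyset$ and $\delta=1/(8n)$.

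Given $x\in\ell_1^d$, set $y_t=x(I_t)+t\delta$. By Lemma 2.1 and (2.2), there is exactly one $w\in\Delta_n$ with

$$\langle z-w,Fw+y\rangle\ge0\qquad(z\in\Delta_n).\tag{2.3}$$

Define

$$A_\pi x=\mathbf 1-\sum_tw_t\mathbf 1_{I_t}.$$

Each coordinate of $A_\pi x$ is a tail sum of $w$. Adding (2.3) for $x$ and $x'$ therefore gives

$$\langle x-x',A_\pi x-A_\pi x'\rangle=-\langle w-w',y-y'\rangle\ge\frac{\|A_\pi x-A_\pi x'\|_\infty^p}{4K}.$$

So $A=(4K)^{-1/(p-1)}A_\pi$ satisfies (1.1) with $\alpha=1$.

Taking for $z$ the last vertex in (2.3), we get $\langle w,y\rangle\le\frac18+\frac34$. Thus

$$\langle x,A_\pi x\rangle\ge\tfrac18\qquad(x\in\Delta_d).\tag{2.4}$$

Suppose now that $x\in\Delta_d$, $j<n$ and $x(I_j)\le\delta$. Let $\tilde w$ solve (2.3) on the face spanned by the first $j$ vertices. For $t>j$,

$$(F\tilde w)_t+y_t=y_t\ge y_j\ge(F\tilde w)_j+y_j.$$

Hence $\tilde w$ solves (2.3) on $\Delta_n$, and $w=\tilde w$. Consequently $A_\pi x$ is determined by $x$ and the first $j$ letters of $\pi$, and its coordinate at $\pi$ is zero.

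Fix the randomness of the method and choose $\pi$ uniformly. Let $\mathcal E_j$ be the event that $x_i(I_i)\le\delta$ for all $i\le j$. By induction, $\mathcal E_{j-1}$ is determined by the first $j-1$ letters, and on this event so is $x_j$. Given such letters, $x_j(I_j)$ has mean at most $1/q$. It therefore exceeds $\delta$ with probability at most $1/(2n)$.

Thus $\mathcal E_{N+1}$ has probability at least $1/2$. On this event, (2.4) and the vertex $\pi$ show that the gap for $A_\pi$ is at least $1/8$. Averaging over the randomness of the method yields a fixed $\pi$ as required. □

We verify (2.1) by differentiating along lines. A dot denotes the derivative along $\mu+sh$, where $\mu\in\Delta_n$ and $\sum_th_t=0$. We write $G_i=G_i(\mu)$ and $H_i=G_i(h)$, so $H_0=H_n=0$. A *form* is an expression

$$\omega=\sum_{i=1}^{n-1}b_i(\mu)H_i=\langle h,B\mu\rangle,\qquad\text{for instance with }(B\mu)_t=-\sum_{i\ge t}b_i(\mu).\tag{2.5}$$

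The integral of $\dot\omega$ along the segment from $w'$ to $w$ is $\langle w-w',Bw-Bw'\rangle$.

## 3. Main Results

Fix $u\in C$. If $A$ is $\alpha$-inverse-strongly monotone and $v\in C$, then

$$A_vz=A\Big(\frac{v+z}2\Big)\qquad(z\in C)$$

is $2\alpha$-inverse-strongly monotone. Let $R_0(A,\alpha)$ be any $v\in C$ with $\Gamma(v,Au)\le D^2/\alpha$. Define recursively

$$v=R_k(A,\alpha),\qquad v'=R_k(A_v,2\alpha),\qquad R_{k+1}(A,\alpha)=\frac{v+v'}2.\tag{3.1}$$

Computing $R_k$ takes $2^k$ evaluations of $A$ and $2^k$ approximate minimizations of a linear functional plus $\varphi$. If these minimizations are exact, neither $\alpha$ nor $D$ need be known.

**Theorem 3.1.** *Let $E$ be any Banach space and let $C\subset E$ be nonempty and convex, of diameter at most $D$. Let $\varphi:C\to\mathbb R$ be convex and bounded below, and let $A:C\to E^*$ be $\alpha$-inverse-strongly monotone. Then $x_k=R_k(A,\alpha)$ satisfies*

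$$\operatorname{Gap}(x_k)\le\frac{16D^2}{\alpha(k+8)},$$

*and $\{Ax_k\}$ converges in norm. If $C$ is closed and $\varphi$ is lower semicontinuous, every weak subsequential limit of $\{x_k\}$ solves (1.2).*

*Proof.* **Step 1.** We prove the estimate by induction, for all pairs $(A,\alpha)$ at once. Put $\Lambda=D^2/\alpha$. Since $A$ is $1/\alpha$-Lipschitz, Lemma 2.2 gives $\operatorname{Gap}(x_0)\le2\Lambda$.

Assume the estimate for $k$, and put $s=16/(k+8)\le2$. With $v,v'$ as in (3.1), let $x=(v+v')/2$, $a=Av$ and $a'=Ax=A_vv'$. The induction hypothesis gives

$$\Gamma(v,a)\le s\Lambda,\qquad\Gamma(v',a')\le s\Lambda/2.$$

Put $r=D\|a-a'\|/\Lambda$. Then $\frac12\langle v-v',a-a'\rangle=\langle v-x,Av-Ax\rangle\ge\Lambda r^2$. By Lemma 2.2,

$$\operatorname{Gap}(x)\le\Gamma(v',a')+\tfrac12\Gamma(v,a)-\tfrac12\Gamma(v',a)-\Lambda r^2.$$

If $r\ge s/4$, this is at most $\Lambda(s-s^2/16)$. If $r<s/4$, we use $\Gamma(v',a)\ge\Gamma(v',a')-\Lambda r$ to get

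$$\operatorname{Gap}(x)\le\tfrac78s\Lambda\le\Lambda(s-s^2/16).$$

Since $s-s^2/16\le16/(k+9)$, the induction is complete.

**Step 2.** We have

$$\alpha\|Ax_k-Ax_l\|^2\le\operatorname{Gap}(x_k)+\operatorname{Gap}(x_l),$$

so $\{Ax_k\}$ converges. Suppose that a subsequence of $\{x_k\}$ converges weakly to $x\in C$. Along it $\langle x_k-x,Ax_k-Ax\rangle\to0$, and hence $Ax_k\to Ax$. Passing to the lower limit in

$$\langle x_k-z,Ax_k\rangle+\varphi(x_k)-\varphi(z)\le\operatorname{Gap}(x_k)$$

gives (1.2). □

The method also applies to the systems of Browder type considered in [1].

**Corollary 3.2.** *Let $(A_i,\alpha_i,\varphi_i)$, $1\le i\le m$, be as in Theorem 3.1, and suppose that the $m$ problems have a common solution. Apply (3.1) with $A=\sum A_i$, $\varphi=\sum\varphi_i$ and $1/\alpha=\sum1/\alpha_i$. Then the gap of $x_k$ for the $i$-th problem is at most $\varepsilon_k+D\sqrt{\varepsilon_k/\alpha_i}$, where $\varepsilon_k=16D^2/(\alpha(k+8))$.*

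*Proof.* The Cauchy–Schwarz inequality shows that $A$ is $\alpha$-inverse-strongly monotone. For a common solution $x^*$ put

$$r_i=\langle x_k-x^*,A_ix_k\rangle+\varphi_i(x_k)-\varphi_i(x^*).$$

Then $r_i\ge\alpha_i\|A_ix_k-A_ix^*\|^2$ and $\sum r_i\le\varepsilon_k$. The $i$-th gap is at most $r_i+D\|A_ix_k-A_ix^*\|$. □

We next show that the order in Theorem 3.1 cannot be improved.

**Theorem 3.3.** *Let $N\ge1$ and $\alpha,D>0$. There is a simplex $C\subset\ell_1^d$ of diameter $D$, with $d$ depending on $N$, that has the following property. For every method with $N$ evaluations there is an $\alpha$-inverse-strongly monotone $A:\ell_1^d\to\ell_\infty^d$ such that, for $\varphi=0$,*

$$\operatorname{Gap}(x_{N+1})\ge\frac{D^2}{512\,\alpha\log(N+2)}$$

*with probability at least $1/2$.*

*Proof.* By scaling, assume that $\alpha=1$ and $D=2$. Put $n=N+2$, $f(\theta)=2\log(\theta+1/n)$ and $\theta_t=\mu_t/G_{t-1}$, with $0/0=0$. Define

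$$(B\mu)_t=f(\theta_t)G_t+\sum_{s\ge t}f(\theta_s)\mu_s.$$

Since $|f|\le2\log n$ on $[0,1]$, the map $B$ is continuous on $\Delta_n$ and

$$|(B\mu)_t|\le4(\log n)G_{t-1}.$$

Suppose that all $\mu_t>0$. The form $\omega=\langle h,B\mu\rangle$ equals $\sum_tf(\theta_t)(G_th_t-\mu_tH_t)$. The factor $G_th_t-\mu_tH_t=G_{t-1}^2\dot\theta_t$ is constant along the line. Hence

$$\dot\omega=2\sum_t\frac{G_{t-1}^2\dot\theta_t^2}{\theta_t+1/n}.$$

For $i<n$, differentiating $G_i=\prod_{t\le i}(1-\theta_t)$ gives

$$H_i=-\sum_{t\le i}\frac{G_i}{G_t}\,G_{t-1}\dot\theta_t.$$

Since $G_i/G_t\le1$ and $\theta_t/G_t=1/G_t-1/G_{t-1}$,

$$\sum_{t\le i}\Big(\theta_t+\frac1n\Big)\Big(\frac{G_i}{G_t}\Big)^2\le2.$$

The Cauchy–Schwarz inequality yields $H_i^2\le\dot\omega$. By integration and continuity, (2.1) holds with $p=2$ and $K=4\log n$. Apply Lemma 2.3. □

Our last theorem shows that a logarithmic rate is special to $p=2$. Let $\log^*N$ be the number of applications of $\log_2$ needed to bring $N$ to a value at most $1$.

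**Theorem 3.4.** *There is an absolute constant $c>1$, and for each $p>2$ a constant $c_p>0$, with the following property. For every $N\ge1$ there is $d$ such that, for every method with $N$ evaluations on $\Delta_d$, some $A:\ell_1^d\to\ell_\infty^d$ satisfies (1.1) with $\alpha=1$ and, for $\varphi=0$,*

$$\operatorname{Gap}(x_{N+1})\ge\exp\big(-c_p\,c^{\log^*N}\big)$$

*with probability at least $1/2$.*

*Proof.* The proof has seven steps. Steps 1–6 build a structure on $\Delta_n$ whose constant grows only polynomially when $n$ is replaced by $2^{n-2}$. Step 7 converts it into an operator satisfying (2.1).

Fix $L\ge2$ and put $\eta=e^{-L}$. The symbol $\lesssim$ hides an absolute constant. For an interval $S=(i,j]=\{i+1,\dots,j\}$, put $[S]=|H_i|+|H_j|$, and abbreviate $[\{t\}]$ to $[t]$. Let $\partial S$ be the indicator of $\{i,j\}$ on $\{1,\dots,n-1\}$. For $k\in\mathbb R^n$ put $(\nabla k)_i=k_{i+1}-k_i$.

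**Step 1. The induction hypothesis.** A *$K$-system* on $\Delta_n$ consists of a form $\omega=\sum b_iH_i$, a vector $k(\mu)\in\mathbb R^n$, and weights $a_S(\mu)\in[0,1]$ on a finite family of intervals, with repetitions allowed. All coefficients are $C^1$ near $\Delta_n$. With $Q=\dot\omega$ and $\kappa=\nabla k$, we require the following for all $\mu$ and $h$.

- **(P1)** $|k_t|\le K$ and $\sum_{S\ni t}a_S^2\le K$ for all $t$, and $|b|+\sum_Sa_S^2\mu(S)\,\partial S\le\kappa$ coordinatewise.
- **(P2)** $\sum_S\big(a_S^2h(S)^2+\dot a_S^2\mu(S)^2\big)\le KQ$.
- **(P3)** $\sum_t\mu_t\dot k_t^2\le K\big(Q+\sum_i\kappa_iH_i^2\big)$.
- **(P4)** Every interval contains at most $K$ disjoint members $S$ with $a_S=1$ that exhaust it up to $\mu$-mass $K\eta$.

On $\Delta_5$ a $10$-system is given by $\omega=\sum\mu_th_t$, $k_t=2t$, and the singletons with weight $1$.

Given a $K$-system, every $C^1$ curve $\nu:[0,1]\to\Delta_n$ satisfies

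$$\|\nu(1)-\nu(0)\|_G\le K\eta+K\Big(2\int_0^1Q(\nu,\dot\nu)\Big)^{1/2}.\tag{3.2}$$

To see this, apply (P4) at $\nu(0)$ to $(i,n]$, and let $f=\sum a_S\nu(S)$ over the chosen members. Then $f\le G_i(\nu)$ along the curve, and $f(0)\ge G_i(\nu(0))-K\eta$. By (P2), $\dot f^2\le2K^2Q$. This bounds the decrease of $G_i$. Reversing the curve bounds its increase.

**Step 2. Localization.** Fix a $K$-system on $\Delta_n$, with $K\ge10$. For real $g$ put

$$\tau(g)=(g(1-g))_+,\qquad\xi(g)=\int_0^g\tau^2,\qquad\chi(g)=\int_0^g\tau^5\Big/\int_0^1\tau^5,$$

and let $\bar g$ be the point of $[0,1]$ nearest to $g$.

Let $g_0=1$ and $g_n=0$, and let $g_1,\dots,g_{n-1}$ move affinely, with $\bar g_i$ nonincreasing in $i$. Put

$$d_t=\bar g_{t-1}-\bar g_t,\qquad\nu_t=\chi(g_{t-1})-\chi(g_t),\qquad\tau_i=\tau(g_i),\qquad\xi_i=\xi(g_i).$$

Then $\nu\in\Delta_n$ and $G_i(\nu)=\chi(g_i)$. Evaluate the system at $(\nu,\dot\nu)$, and set

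$$U=\sum_{0<g_i<1}(d_i+d_{i+1})\dot g_i^2,\qquad V=\sum_i\kappa_i\tau_i^4\dot g_i^2.$$

We claim that there is a form $\omega^*=\sum b_i^*\dot g_i$, with $C^1$ coefficients depending only on $\bar g$, such that

$$\dot\omega^*\ge\tfrac12(Q+V)-O(K)U,\qquad|b_i^*|\lesssim\tau_i^4\kappa_i+K\tau_i^2(d_i+d_{i+1}).\tag{3.3}$$

Let $\hat\tau_t$ be the maximum of $\tau$ on $[\bar g_t,\bar g_{t-1}]$. Concavity of $\tau$ on $[0,1]$ gives the first inequality below, and (P3) gives the second:

$$d_t\hat\tau_t^5\lesssim\nu_t,\qquad\sum_t\nu_t\dot k_t^2\lesssim K(Q+V).\tag{3.4}$$

Consider

$$\omega_1=\sum_ib_i\chi'(g_i)\dot g_i,\qquad\omega_2=\sum_tk_t(\xi_{t-1}-\xi_t)(\dot\xi_{t-1}+\dot\xi_t).$$

Since $|\chi''|\lesssim\tau^4$ and $|b|\le\kappa$, we have $\dot\omega_1\ge Q-c_0V$ for an absolute $c_0$. Summation by parts gives

$$\dot\omega_2=V+\sum_tk_t(\xi_{t-1}-\xi_t)(\ddot\xi_{t-1}+\ddot\xi_t)+\sum_t\dot k_t(\xi_{t-1}-\xi_t)(\dot\xi_{t-1}+\dot\xi_t).$$

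The first sum is $O(KU)$. For the second, note that $\xi_{t-1}-\xi_t\le d_t\hat\tau_t^2$ and $\dot\xi_i=\tau_i^2\dot g_i$. By (3.4) and the Cauchy–Schwarz inequality, it is $O(\sqrt{K(Q+V)U})$. Thus $\omega^*=\omega_1+(c_0+1)\omega_2$ satisfies (3.3).

**Step 3. A monotone form on a tree.** We now build a system on $\Delta_{n'}$, where $n'=2^{n-2}$, working first at points with all $\mu_t>0$. The symbol $\preceq$ hides a factor $(KL)^{O(1)}$.

Regard the dyadic intervals of $\{1,\dots,n'\}$ as a binary tree, with the root at level $1$ and the leaves at level $n-1$. Put $M_v=\mu(v)$ and $\lambda_v=\dot M_v/M_v$. If $v$ has parent $v^-$, put

$$\theta_v=M_v/M_{v^-},\qquad\delta_v=\lambda_v-\lambda_{v^-}.$$

At the root put $\theta_v=\delta_v=0$. Let $\beta_v$ be the product of the values of $\theta$ at the two children of $v$, with $\beta_v=1$ at leaves. Finally, set

$$\beta_v^*=\beta_v+1-\theta_v,\qquad\epsilon=1/L,\qquad u_v=M_v^{1+\epsilon}\beta_v^*.$$

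Since $\lambda=0$ at the root, we may define

$$\omega_0=\sum_vM_v^{2+\epsilon}\delta_v=\sum_vM_v^{1+\epsilon}\Big(1-\sum_{v'\text{ child of }v}\theta_{v'}^{2+\epsilon}\Big)h(v).$$

The bracket lies between $\beta_v$ and $3\beta_v$. In particular, the coefficient of $h(v)$ lies in $[0,3u_v]$.

Since $\dot\lambda_v=-\lambda_v^2$, the derivative of $M_v^2\delta_v$ is $M_v^2\delta_v^2$. Using $\lambda_v\delta_v\ge\frac12(\lambda_v^2-\lambda_{v^-}^2)$ and regrouping, we get

$$\dot\omega_0=\sum_vM_v^{2+\epsilon}(\delta_v^2+\epsilon\lambda_v\delta_v)\ge\sum_vM_v^\epsilon\Big(M_v^2\delta_v^2+\frac\epsilon2\beta_v\dot M_v^2\Big).$$

Also $(1-\theta_v)\dot M_v^2\le2M_v^2\delta_v^2+2\beta_{v^-}\dot M_{v^-}^2$, and $M_v^\epsilon\ge1/e$ when $M_v\ge\eta$. Therefore

$$T:=\sum_{M_v\ge\eta}\big(\beta_v^*\dot M_v^2+M_v^2\delta_v^2\big)\lesssim L\dot\omega_0.\tag{3.5}$$

**Step 4. Placing the old system on paths.** Let $\rho=0.99$. A *scale* is a number $m=\rho^j\ge\eta$, with $j\ge0$ an integer. There are $O(L)$ scales.

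Fix a scale $m$. A vertex with mass in $[2m,3m]$ has at most one child with mass in that range. Such vertices therefore form downward paths $P$ whose top vertices are disjoint. Over all scales, each vertex lies in $O(1)$ paths.

For a path $P$, put $g_i=M_v/m-2$ if $v\in P$ has level $i$. Put $g_i=1$ above $P$ and $g_i=0$ below it. Step 2 supplies $\omega_P^*,Q_P,U_P,V_P$.

Sums over paths of the terms used below are $C^1$ in $\mu$. Indeed, near a given $\mu$, each path is a subpath of a path at $\mu$, and the two give the same $\bar g$. Each term attached to a vertex carries a $C^1$ factor that vanishes when the mass of that vertex is outside $(2m,3m)$. So the sums can be computed locally with a fixed set of paths.

Let $v\in P$ have level $i$. Both $d_i$ and $d_{i+1}$ are at most $1$. Moreover, $md_i$ is at most the mass of the sibling of $v$, and $md_{i+1}$ is at most the mass of its lighter child, whenever these exist. Hence

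$$d_i+d_{i+1}\lesssim\beta_v^*,\qquad m(d_i+d_{i+1})\lesssim u_v,\qquad\sum_Pm^2U_P\lesssim T.\tag{3.6}$$

By (3.3), (3.5) and (3.6), there is a constant $K_1\preceq1$ such that $\omega_3=K_1\omega_0+2\sum_Pm^2\omega_P^*$ satisfies

$$\dot\omega_3\ge W:=T+\sum_Pm^2(Q_P+V_P).\tag{3.7}$$

**Step 5. The new intervals.** Choose smooth functions $\zeta_0,\zeta$ with values in $[0,1]$. Let $\zeta_0=0$ on $(-\infty,1]$ and $\zeta_0=1$ on $[2,\infty)$. Let $\zeta=1$ on $[0.4,0.6]$ and $\zeta=0$ outside $[0.3,0.7]$. The new family has two kinds of members.

- Each leaf $v$ has weight $\zeta_0(M_v/\eta)$. Each other non-root vertex has weight $\zeta_0(M_v/\eta)\zeta_0(4-4\theta_v)$.
- Let $S'=(i,j]$ be an old member, and let $v\supset v'$ be vertices of $P$ at levels $i,j$. The parts of $v\setminus v'$ to the left and right of $v'$, when nonempty, each have weight $a_{S'}(\nu)\zeta(g_i)\zeta(g_j)$.

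Members of the second kind are indexed by $m,S',v'$ and the side. They have weight zero when $v,v'$ do not lie on a path of scale $m$.

Along a branch, only $O(L)$ vertices have both $M_v\ge\eta$ and $\theta_v\le3/4$. Together with the old (P1), this gives $\sum_{S\ni t}a_S^2\lesssim KL$.

For members of the first kind, $\dot\theta_v=\theta_v\delta_v$ gives $\sum\dot a_S^2\mu(S)^2\lesssim T$. For the second kind, $\mu(S)\lesssim m\nu(S')$ on the support of the cutoffs. By the old (P1) and (P2), the path $P$ therefore contributes $O(m^2(KQ_P+V_P))$ to this sum. Thus

$$\sum_S\dot a_S^2\mu(S)^2\preceq W.\tag{3.8}$$

The derivative of $a_S^2\mu(S)h(S)$ is at least $\frac12a_S^2h(S)^2-2\dot a_S^2\mu(S)^2$. Hence, for a suitable constant $K_2\preceq1$, the form

$$\omega'=K_2\omega_3+\sum_Sa_S^2\mu(S)h(S)$$

satisfies (P2), and $\dot\omega'\ge W$.

To check (P4), call a set *covered* if it contains $\preceq1$ disjoint members of weight $1$ that exhaust it up to mass $\preceq\eta$. Consider any downward chain $v_0\supset\dots\supset v_r$ of consecutive vertices, with side pieces $v_{i-1}\setminus v_i$. The pieces with $M_{v_{i-1}}<3\eta$ have total mass less than $3\eta$.

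Divide the vertices of mass at least $3\eta$ into $O(L)$ runs, according to the integer part of $\log_\rho M_v$. The masses in each run lie in $[2.4m,2.6m]$ for some scale $m$. Apply the old (P4) to the interval between the first and last levels of the run. Since $d_t\lesssim\nu_t$ there, the union of the left pieces inside the run is covered, and so is the union of the right pieces. Only $O(L)$ other pieces remain.

If the chain always follows a heavier child, each remaining piece has weight $1$ or mass less than $2\eta$. The same is true of a leaf. Following such a chain to a leaf shows that every vertex is covered.

It follows that, for an arbitrary chain, the union of the left pieces and the union of the right pieces are both covered. Every interval is a disjoint union of at most two such unions and at most two leaves. This proves (P4).

**Step 6. The new vector $k$.** Put $\bar\mu_i=\mu_i+\mu_{i+1}$ and

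$$Y=\bar\mu+\sum_Sa_S^2\mu(S)\,\partial S+\sum_vu_v\,\partial v+\sum_P\sum_{v\in P}m\tau_i^4\kappa_i\,\partial v.$$

In the last sum, $i$ is the level of $v$, and $\kappa$ belongs to the old system on $P$. By (3.3) and (3.6), the coefficient vector of $\omega'$ is $\preceq Y$ in absolute value.

Call a vector $k'(\mu)$ *admissible* if

$$\max_t|k'_t|\preceq1,\qquad\sum_t\mu_t(\dot k'_t)^2\preceq W+\sum_iY_iH_i^2.$$

It suffices to find an admissible $k'$ with $\nabla k'\ge Y$, since a suitable multiple then satisfies (P1) and (P3). We treat the four terms of $Y$ in turn.

For $S=(i,j]$ define $\sigma_S(t)=(G_{t-1}+G_t-G_i-G_j)/\mu(S)$ on $S$, and $\sigma_S=0$ elsewhere. Direct calculation gives

$$|\sigma_S|\le1,\qquad\mu(S)|\dot\sigma_S(t)|\le2([S]+[t]),$$

$$(\nabla\sigma_S)_l=(\partial S)_l-\frac{\mu_l\mathbf 1_S(l)+\mu_{l+1}\mathbf 1_S(l+1)}{\mu(S)}.\tag{3.9}$$

*(a)* The vector $k^{(0)}_t=-G_{t-1}-G_t$ is admissible, and $\nabla k^{(0)}=\bar\mu$.

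*(b)* Let $k^{(1)}=\sum_Sa_S^2\mu(S)\sigma_S$. Then

$$\nabla k^{(1)}\ge\sum_Sa_S^2\mu(S)\,\partial S-O(KL)\bar\mu,$$

$$|\dot k_t^{(1)}|\lesssim\sum_{S\ni t}\big(a_S|\dot a_S|\mu(S)+a_S^2([S]+[t])\big).$$

The Cauchy–Schwarz inequality, the bound on $\sum_{S\ni t}a_S^2$, and (3.8) show that $k^{(1)}$ is admissible.

*(c)* Let $k^{(2)}=\sum_vu_v\sigma_v$. Fix $t$, and let $v_0\supset\dots\supset v_r=\{t\}$ be its branch. Abbreviate $M_{v_i},\theta_{v_i}$ to $M_i,\theta_i$, and put $z_i=M_{i-1}^\epsilon(1-\theta_i)$ for $1\le i\le r$. Since $\epsilon z_i\le M_{i-1}^\epsilon-M_i^\epsilon$,

$$\sum_iz_i\le L,\qquad\sum_{v\ni t}u_v/M_v\le2+2L.\tag{3.10}$$

Hence $|k^{(2)}|\lesssim L$ and $\nabla k^{(2)}\ge\sum_vu_v\partial v-O(L)\bar\mu$.

To estimate the derivative, write $u_{v_i}=M_i^\epsilon(\gamma_i+\gamma_{i+1})$, where $\gamma_i=M_i(1-\theta_i)$ for $i\le r$ and $\gamma_{r+1}=M_r$. We have $\dot\gamma_0=0$. For $1\le i\le r$,

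$$\dot\gamma_i=\dot M_{i-1}-\dot M_i+(1-\theta_i)\big(2\dot M_i-(1+\theta_i)\dot M_{i-1}\big).$$

Put $f_i=M_i^\epsilon\sigma_{v_i}(t)$. The identity $\sigma_{v_{i-1}}(t)=\theta_i\sigma_{v_i}(t)\pm(1-\theta_i)$ gives $|f_i-f_{i-1}|\le3z_i$. Since $\dot M_0=f_r=0$,

$$\sum_{i=1}^r(\dot M_{i-1}-\dot M_i)(f_{i-1}+f_i)=\sum_{i=1}^r(\dot M_{i-1}+\dot M_i)(f_i-f_{i-1}).$$

Combining these formulas with $|\dot M_v|\le[v]$, we obtain

$$|\dot k_t^{(2)}|\lesssim\sum_{v\ni t}\frac{u_v}{M_v}([v]+[t])+\sum_iz_i([v_{i-1}]+[v_i]).$$

By (3.10) and the Cauchy–Schwarz inequality,

$$\sum_t\mu_t(\dot k_t^{(2)})^2\preceq\sum_t\mu_t[t]^2+\sum_vu_v[v]^2+\sum_{v'\text{ child of }v}M_v^{1+\epsilon}\beta_v([v]^2+[v']^2).$$

If $v''$ is a heavier child of $v$, then $M_v^{1+\epsilon}\beta_v\le2\min(u_v,u_{v''})$. Every endpoint of either child is an endpoint of $v$ or of $v''$. So the last sum is $\lesssim\sum_iY_iH_i^2$, and $k^{(2)}$ is admissible.

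*(d)* For each path $P$ put $\phi_t=m\tau_{t-1}^2\tau_t^2k_t(\nu)$, using the old vector $k$. This vanishes unless $P$ has vertices $v\supset v'$ at levels $t-1,t$. In that case take $\pm\phi_t\mathbf 1_{v\setminus v'}$, with the plus sign when $v\setminus v'$ is the left child. Its increment vector is $\phi_t(\partial v-\partial v')$.

Let $k^{(3)}$ be the sum of these vectors over all $P$ and $t$. We have

$$\phi_{i+1}-\phi_i\ge m\tau_i^4\kappa_i-O(K)m(d_i+d_{i+1}).$$

By (3.6),

$$\nabla k^{(3)}\ge\sum_P\sum_{v\in P}m\tau_i^4\kappa_i\,\partial v-O(K)\sum_vu_v\,\partial v.$$

The piece $v\setminus v'$ has mass $md_t$. By (3.4),

$$\sum_tmd_t\dot\phi_t^2\lesssim m^3\big(K(Q_P+V_P)+K^2U_P\big).$$

Pieces of the same scale are disjoint, and there are $O(L)$ scales. Thus (3.6) shows that $k^{(3)}$ is admissible.

For suitable constants $K_3,K_4\preceq1$, chosen in this order, the vector

$$k'=k^{(1)}+k^{(3)}+K_3k^{(2)}+K_4k^{(0)}$$

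is admissible and has $\nabla k'\ge Y$. This gives a system on the open simplex.

Finally, evaluate all coefficients at $\mu^\circ=(\mu+\upsilon)/2$, where $\upsilon$ is uniform, and double the vector $k$. The coefficients are now $C^1$ near the closed simplex. Since $\mu\le2\mu^\circ$ and $\dot\mu^\circ=h/2$, conditions (P1)–(P4) persist with an absolute loss. Hence a $K$-system on $\Delta_n$ yields a $(KL)^{O(1)}$-system on $\Delta_{2^{n-2}}$.

**Step 7. Conclusion.** Put $n_0=5$ and $n_{j+1}=2^{n_j-2}$. Then $n_{j+1}-3\ge2^{n_j-3}$, so $n=n_j\ge N+2$ for $j=\log^*N$. By iteration, for every $L\ge2$ there is a $K$-system on $\Delta_n$ with

$$K=(10L)^{\mathcal J},\qquad\mathcal J=c_1^{\,j},$$

where $c_1>1$ is absolute.

For each scale $m$, apply Step 2 with $g_i=G_i/m-2$ for $1\le i<n$. Also put

$$\psi(G)=\int_0^G\big(2-\overline{s/m-2}\big)\,ds,\qquad\omega_4=\sum_t\psi(G_{t-1})h_t.$$

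Since $2H_{t-1}h_t=H_{t-1}^2-H_t^2+h_t^2$ and $\psi'\ge1$,

$$2\dot\omega_4\ge\sum_{i\ge2}d_iH_i^2+\sum_th_t^2\gtrsim m^2U.$$

The last inequality uses $H_1=-h_1$ and $H_i=H_{i+1}+h_{i+1}$. Adding a suitable multiple $O(K)$ of $\omega_4$ to $2m^2\omega^*$ therefore gives a form with derivative at least $m^2Q(\nu,\dot\nu)$.

Represent $2m^2\omega^*$ as in (2.5), and represent $\omega_4$ by the vector $(\psi(G_{t-1}))_t$. We have $\sum_i|b_i^*|\lesssim K$, and $b_i^*=0$ unless $G_i>2m$. Also $\psi(G)\le2G$. Hence the $t$-th coordinate of the resulting operator is $O(KG_{t-1})$. Summing over scales gives a continuous monotone operator $B^L$ with

$$|(B^Lw)_t|\lesssim KL\,G_{t-1}(w).\tag{3.11}$$

Let $r=\|w-w'\|_G\ge3\eta$. After exchanging $w$ and $w'$ if necessary, $G_i(w)-G_i(w')=r$ for some $i$. Choose a scale with $2.5m\le G_i(w)\le2.6m$. The two values of $\chi(g_i)$ differ by $\gtrsim r/m$. Applying (3.2) to the image of the segment gives

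$$r\lesssim K\eta+K\langle w-w',B^Lw-B^Lw'\rangle^{1/2}.$$

Thus, for an absolute $c_2\geq3$,

$$c_2K^2\langle w-w',B^Lw-B^Lw'\rangle\ge r^2\qquad\text{whenever }r\ge c_2Ke^{-L}.\tag{3.12}$$

For $l\ge1$ put $L_l=c_3\mathcal J^2l$ and $K^{(l)}=(10L_l)^{\mathcal J}$. For a large absolute $c_3$ we have $c_2K^{(l)}e^{-L_l}\le e^{-l}$. Define

$$B=\sum_{l\ge1}c_2\,(K^{(l)})^2e^{-(p-2)(l-1)}B^{L_l}.$$

Because $p>2$,

$$\sum_l(K^{(l)})^3L_le^{-(p-2)(l-1)}\le(10c_3\mathcal J^2)^{4\mathcal J}\sum_ll^{4\mathcal J}e^{-(p-2)(l-1)}\le\exp\big(O_p(\mathcal J^2)\big).$$

By (3.11), the series for $B$ converges uniformly, and $B$ satisfies the second condition in (2.1) with constant $\exp(O_p(\mathcal J^2))$.

If $e^{-l}<r\le e^{-l+1}$, then by (3.12) the $l$-th summand contributes at least $r^p$ to $\langle w-w',Bw-Bw'\rangle$. All other contributions are nonnegative. So the first condition in (2.1) holds too. Lemma 2.3 completes the proof, with $c=c_1^2$. □

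**Remark 3.5.** The bound in Theorem 3.4 decays more slowly than every negative power of every fixed iterate of $\log N$. Inverting it gives the tower estimate stated in the introduction. We prove no upper bound for $p>2$, and we do not claim that this height is optimal.

**Remark 3.6.** Composing with coordinate projections transfers both lower bounds to the single space $\ell_1$, and to the reflexive space $(\bigoplus_d\ell_1^d)_{\ell_2}$. Reflexivity alone therefore does not improve the order in Theorem 3.1.
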